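# Coloring flows in capacitated networks within an additive constant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An integer flow in a network defines a multigraph, with one edge for each unit carried by an arc. The flow coloring problem asks for a flow whose multigraph has the least chromatic index. We study it on directed networks with arc capacities. Adding odd-set inequalities to the Campêlo–Matias formulation of the minimum maximum flow degree problem gives a lower bound $\lambda$, computable in polynomial time. We find, in polynomial time, a flow that can be colored with $\lambda+2$ colors if the network has one sink, and with $\lambda+4$ colors for any number of sinks. The coloring comes from the Goldberg–Seymour theorem and takes time polynomial in the size of the multigraph. When the number of sinks is unrestricted, getting within one color of the optimum is NP-hard.

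**KEYWORDS.** Flow coloring problem. Flow degree. Additive approximation.

## 1. Introduction

Consider a loopless directed network $\mathcal N=(V,A,b,c)$, where the demands $b:V\to\mathbb Z$ sum to zero and the capacities are $c:A\to\mathbb N\cup\{\infty\}$. A node $v$ is a *sink* if $b(v)<0$. We write $A^-(v)$ and $A^+(v)$ for the arcs entering and leaving $v$. For $S\subseteq V$, the arcs with both ends in $S$ form $A[S]$, and those with exactly one end in $S$ form $\delta(S)$. For $x\in\mathbb R^A$ and $R\subseteq A$, let $x(R)=\sum_{a\in R}x_a$.

A *fractional flow* is a vector $x$ such that
$$x(A^+(v))-x(A^-(v))=b(v)\quad\forall v\in V,\qquad 0\le x\le c. \tag{1}$$
It is *acyclic* if the arcs with $x_a>0$ contain no directed cycle, and it is a *feasible flow* if it is integer. We assume that $b\neq0$ and that the set $\Phi(\mathcal N)$ of feasible flows is nonempty. The *flow degree* of $v$ is
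$$d(v,x)=x(A^+(v))+x(A^-(v))=2x(A^-(v))+b(v). \tag{2}$$

Replacing each arc $a$ by $\phi_a$ parallel edges turns $\phi\in\Phi(\mathcal N)$ into a multigraph $G_\phi$. With $\Delta$ denoting maximum degree and $\chi'$ chromatic index, set
$$\Delta_\Phi(\mathcal N)=\min_{\phi\in\Phi(\mathcal N)}\Delta(G_\phi),\qquad \chi'_\Phi(\mathcal N)=\min_{\phi\in\Phi(\mathcal N)}\chi'(G_\phi).$$
These define the *minimum maximum flow degree problem* (MMFDP) and the *flow coloring problem* (FCP), respectively.

The FCP was introduced for undirected graphs with one sink and no capacities [Campêlo et al., 2012]. In that setting, Campêlo et al. [2015] solved the bipartite case, and Campêlo and Matias [2021a] used the MMFDP to obtain a multiplicative approximation. For the MMFDP itself, Campêlo and Matias [2021b] allow directions and capacities, and solve the single-sink problem by linear programming. The continuous counterpart of the FCP, where flows and colors are both divisible, is polynomial by the work of Hajek and Sasaki [1988].

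The two parameters can be far apart. Take a triangle with arcs $(s,v)$, $(v,t)$ and $(s,t)$ of capacity $n$, and send $2n$ units from $s$ to $t$. The only feasible flow has maximum degree $2n$ and needs $3n$ colors. This suggests a question that does not seem to have been asked: *can the linear program for the MMFDP be strengthened so that it determines $\chi'_\Phi(\mathcal N)$ up to an additive constant, on every capacitated network?*

We show that it can. For the bound $\lambda(\mathcal N)$ defined below, we prove that
$$\lambda(\mathcal N)\le\chi'_\Phi(\mathcal N)\le\begin{cases}\lambda(\mathcal N)+2&\text{if $\mathcal N$ has one sink,}\\ \lambda(\mathcal N)+4&\text{for every }\mathcal N.\end{cases}$$
We know of no earlier additive guarantee for capacitated networks. A fixed multigraph can be colored within one color of its optimum in polynomial time [Chen et al., 2024]. We show that, unless P = NP, this is impossible when the flow must also be chosen and the number of sinks is unrestricted.

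Section 2 presents the linear program and a rounding tool. Section 3 proves the two upper bounds. Section 4 gives the hardness result and instances with a positive gap, and Section 5 lists what remains open.

## 2. LP formulation

In this section, we define the lower bound and collect the facts used to round it.

### 2.1. A linear relaxation of the FCP

For an integer $k\ge1$, let $P_k$ be the polytope of fractional flows such that
$$x(A^-(v))\le\left\lfloor\frac{k-b(v)}2\right\rfloor,\quad\forall v\in V, \tag{3}$$
$$x(A[S])\le k\,\frac{|S|-1}2,\quad\forall S\subseteq V,\ |S|\text{ odd}. \tag{4}$$
We define $\lambda(\mathcal N)$ as the least $k$ with $P_k\ne\emptyset$.

Constraints (3) are those of Campêlo and Matias [2021b], with their objective value $2z+w$ fixed at $k$. By (2), they imply $d(v,x)\le k$, and for integer flows the converse holds. Constraints (4) are the odd-set inequalities of Edmonds [1965], which Hajek and Sasaki [1988] also use.

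**Proposition 1.** *We have $\lambda(\mathcal N)\le\chi'_\Phi(\mathcal N)$. The value $\lambda=\lambda(\mathcal N)$ and an acyclic extreme point of $P_\lambda$ can be computed in polynomial time.*

*Proof.* If $G_\phi$ has a $k$-edge coloring, its degrees are at most $k$, and each color appears at most $(|S|-1)/2$ times inside an odd set $S$. Hence $\phi\in P_k$.

Once (1) and (3) hold, Constraints (4) can be separated in polynomial time [Padberg and Rao, 1982]. So we can test whether $P_k$ is empty and, if it is not, find an extreme point minimizing $x(A)$ [Grötschel et al., 1988]. This point is acyclic, because decreasing the flow around a directed cycle preserves every constraint.

Finally, an acyclic feasible flow carries at most $\sum_v|b(v)|$ units on each arc. Thus $\lambda\le|A|\sum_v|b(v)|$, and binary search finds $\lambda$. $\square$

To color an integer flow, we use the following result. It was proved by Chen et al. [2025], and the algorithm is Theorem 1.1 of Chen et al. [2024].

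**Goldberg–Seymour theorem.** *Let $G$ be a loopless multigraph and $K$ an integer with $K\ge\Delta(G)+1$. If every odd set $S$ spans at most $K(|S|-1)/2$ edges, then $G$ has a $K$-edge coloring, which can be found in time $O(|V(G)|^5|E(G)|^3)$.*

Our task is therefore to round a point of $P_k$ while adding only $O(|S|)$ units inside each odd set $S$. The bound of one unit per arc is not enough, since $A[S]$ may contain on the order of $|S|^2$ arcs.

It is convenient to express (4) by cuts. Let $x$ be a fractional flow satisfying (3). Form an undirected graph on $V\cup\{r\}$, where $r$ is a new node. Each arc $a$ gives an edge of weight $x_a$, and each $v\in V$ is joined to $r$ with weight $k-d(v,x)\ge0$. The cut defined by $S\subseteq V$ has weight
$$g(S)=k|S|-2x(A[S]),$$
so the inequality in (4) reads $g(S)\ge k$. If $\omega(X,Y)$ denotes the total weight between $X$ and $Y$, counting each edge gives
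$$g(S)+g(T)=g(S\cap T)+g(S\cup T)+2\,\omega(S\setminus T,\,T\setminus S), \tag{5}$$
$$g(S)+g(T)=g(S\setminus T)+g(T\setminus S)+2\,\omega\big(S\cap T,\,(V\cup\{r\})\setminus(S\cup T)\big). \tag{6}$$

### 2.2. Rounding groups of arcs

Two sets *cross* if they intersect and neither contains the other. A family without crossing pairs is *laminar*. A *grouping* assigns to each node $v$ a laminar family of nonempty subsets of $A^-(v)$ and another of nonempty subsets of $A^+(v)$. These sets are its *groups*. We always include the singletons and, when nonempty, the sets $A^-(v)$ and $A^+(v)$. This preserves laminarity.

A fractional flow $y$ is *close* to $x$ if
$$\lfloor x(R)\rfloor\le y(R)\le\lceil x(R)\rceil\quad\text{for every group }R.$$
If $x$ is acyclic and satisfies (3), then so does every flow close to it. The next statement is a standard form of flow integrality.

**Proposition 2.** *Given a fractional flow $x$ and a grouping, we can find in polynomial time:*

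*(a) a feasible flow close to $x$;*

*(b) a nonzero $h\in\{0,\pm1\}^A$ such that both $x\pm h/M$ are fractional flows close to $x$, provided that $x$ is not integer and $M$ is a positive integer with $Mx$ integer.*

*Proof.* We build an auxiliary network. Keep the nodes of $V$, and add a node of demand zero for each group in each family. For a group $R$ in the family on $A^-(v)$, add an arc from its node to that of the smallest group properly containing it, or to $v$ if $R=A^-(v)$. Do the same on $A^+(v)$, with directions reversed. Let each original arc $a=(u,v)$ run from the node of $\{a\}$ at $u$ to the node of $\{a\}$ at $v$.

By conservation, flows of $\mathcal N$ correspond bijectively to flows of the new network, and the arc added for $R$ carries $x(R)$. Bound each arc by the floor and the ceiling of its value. Then (a) follows from the integrality of network flows.

For (b), no node is incident to exactly one arc of noninteger value. These arcs therefore contain a cycle, ignoring directions. Their values are multiples of $1/M$, so we can send $1/M$ units around the cycle in either direction within the bounds. The resulting change $h/M$ on $A$ is nonzero, since the values on $A$ determine all the others. $\square$

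## 3. Rounding the formulation

We now give one rounding procedure for single-sink networks and another for arbitrary networks.

### 3.1. Networks with one sink

Call a nonempty set $S\subseteq V$, of either parity, *dense* for $x$ if $x(A[S])>k(|S|-1)/2$, that is, if $g(S)<k$. Our procedure lets the flow violate (4), and exploits the fact that the violated sets are nested. The proof of this fact follows the argument of An et al. [2015] for narrow cuts in the path traveling salesman problem.

**Proposition 3.** *Suppose that $\mathcal N$ has one sink $t$, and let $x$ be an acyclic fractional flow satisfying (3). The dense sets form a chain under inclusion and can be listed in polynomial time.*

*Proof.* Let $S$ be nonempty with $t\notin S$. By (3), each node of $S$ receives at most $k/2$ units. The first node of $S$ in a topological order of the flow receives nothing from $S$. Hence $x(A[S])\le k(|S|-1)/2$, or $g(S)\ge k$.

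It follows that every dense set contains $t$. If two dense sets $S$ and $T$ were not nested, then $S\setminus T$ and $T\setminus S$ would be nonempty and would avoid $t$. By (6),
$$2k>g(S)+g(T)\ge g(S\setminus T)+g(T\setminus S)\ge2k,$$
a contradiction.

To list the chain, test $V$ directly. Then, for each ordered pair of distinct nodes $(u,v)$, minimize $g(S)$ over the sets $S\subseteq V$ with $u\in S$ and $v\notin S$. This is a minimum cut computation. Keep the minimizers that are dense.

Every dense set $S\ne V$ is found in this way. Indeed, choose $u\in S$ outside all smaller dense sets, and $v\notin S$ inside all larger ones. Then $S$ is the only dense set containing $u$ and avoiding $v$, so it is the unique minimizer. $\square$

Let $x\in P_k$ be acyclic and let $M=|A|$. We round $x$ as follows.

1. Apply Proposition 2(a) to $Mx$, in the network with demands $Mb$ and capacities $Mc$, using no additional groups. Divide the result by $M$ and call it $y$. Set $\ell=\lfloor y\rfloor$.
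2. If $y$ is integer, return it.
3. List the sets that are dense for $y$. For each such $S$ and each $v\in S$, make $A^-(v)\cap A[S]$ a group if it is nonempty. Groups added in earlier iterations are discarded.
4. Obtain $h$ from Proposition 2(b), and choose its sign so that $h\cdot(y-\ell)\ge0$. Replace $y$ by $y+h/M$ and go to Step 2.

**Proposition 4.** *If $\mathcal N$ has one sink, the procedure returns in polynomial time a feasible flow $\phi$ such that $\Delta(G_\phi)\le k$ and $\phi(A[S])\le(k+2)(|S|-1)/2$ for every odd set $S$.*

*Proof.* By closeness, $y$ is always acyclic and satisfies (3). Proposition 3 then shows that Step 3 defines a grouping. Since $My$ stays integer, Step 4 is well defined.

We always have $\ell\le y\le\ell+\mathbf 1$, and so $\|y-\ell\|^2\le M$. Each execution of Step 4 increases this quantity by at least $\|h\|^2/M^2\ge1/M^2$. Thus there are at most $M^3$ iterations.

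Singletons span no arcs, so fix an odd set $S$ with $|S|\ge3$. It suffices to show that the following inequality holds throughout:
$$\sum_{v\in S}\big\lceil y(A^-(v)\cap A[S])\big\rceil\le(k+2)\frac{|S|-1}2. \tag{7}$$

**Claim.** If $y$ is acyclic and $y(A[S])\le k(|S|-1)/2+1$, then (7) holds.

*Proof of the Claim.* The term of the topologically first node of $S$ is zero. Each of the other $|S|-1$ ceilings adds less than one. The sum is therefore less than $k(|S|-1)/2+|S|$. Both numbers are integers, which gives (7). $\square$

Step 1 changes each arc by less than $1/M$, so the claim gives (7) at the start. Now consider an execution of Step 4.

- If $S$ is dense before the step, each nonempty set $A^-(v)\cap A[S]$ is a group. No ceiling in (7) increases, so (7) is preserved.
- If $S$ is not dense before the step, $y(A[S])$ increases by at most $|A|/M=1$. The claim applies to the new flow.

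Hence (7) holds for the returned flow. $\square$

Propositions 1 and 4, together with the Goldberg–Seymour theorem for $K=\lambda+2$, give our first bound.

**Corollary 1.** *If $\mathcal N$ has one sink, a feasible flow $\phi$ with*
$$\chi'(G_\phi)\le\lambda(\mathcal N)+2\le\chi'_\Phi(\mathcal N)+2$$
*can be found in polynomial time. A coloring with at most $\lambda(\mathcal N)+2$ colors can be found in time polynomial in the size of $G_\phi$.*

### 3.2. Networks with any number of sinks

With several sinks, dense sets need not be nested. We show instead that the noninteger arcs of an extreme point can be distributed among the nodes, at most three to each. This strategy is due to Goemans [2006], who used it for degree-bounded spanning trees. The uncrossing step follows Jain [2001].

**Proposition 5.** *Let $x$ be an extreme point of $P_k$, and let $F=\{a\in A:x_a\notin\mathbb Z\}$. In polynomial time, each arc of $F$ can be assigned to one of its ends so that no node receives more than three arcs.*

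*Proof.* Call an odd set $S$ *tight* if $g(S)=k$. Let $\mathcal L$ be a maximal laminar family of tight sets.

**Claim.** Let $h\in\mathbb R^A$ vanish outside $F$ and satisfy
$$h(A^-(v))=h(A^+(v))=0\quad\forall v\in V,\qquad h(A[S])=0\quad\forall S\in\mathcal L. \tag{8}$$
Then $h(A[S])=0$ for every tight set $S$.

*Proof of the Claim.* The node equations give $h(\delta(S))=-2h(A[S])$ for every $S$. Suppose that the claim fails. Choose a tight set $S$ with $h(\delta(S))\neq0$ that crosses as few members of $\mathcal L$ as possible. Since $S\notin\mathcal L$, it crosses some $T\in\mathcal L$.

If $|S\cap T|$ is odd, let $X=S\cap T$ and $Y=S\cup T$, and use (5). Otherwise, let $X=S\setminus T$ and $Y=T\setminus S$, and use (6). In either case $X$ and $Y$ are odd, so $g(X),g(Y)\ge k$. Therefore both are tight, and the last term of the identity is zero.

Arcs of $F$ have positive weight, so none is counted in that term. Consequently,
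$$h(\delta(S))+h(\delta(T))=h(\delta(X))+h(\delta(Y)).$$

Every member of $\mathcal L$ is contained in $T$, contains $T$, or is disjoint from $T$. In each of these cases, if it crosses $X$ or $Y$, it also crosses $S$. Moreover, $T$ crosses neither $X$ nor $Y$. By the choice of $S$, the right-hand side above is zero. Since $h(\delta(T))=0$, we get $h(\delta(S))=0$, a contradiction. $\square$

Suppose now that $|F\cap A[W]|>3|W|$ for some $W\subseteq V$, and consider (8) for vectors supported on $F\cap A[W]$. There are at most $2|W|$ nontrivial node equations. The equation of $S\in\mathcal L$ depends only on $S\cap W$, and is trivial when $|S\cap W|\le1$. A laminar family on $W$ has at most $|W|-1$ sets of size at least two.

There are thus fewer equations than unknowns, and a solution $h\ne0$ exists. By the claim, $h$ preserves all tight constraints in (4). It also preserves conservation and (3), and the arcs of $F$ lie strictly between their bounds. So $x\pm\varepsilon h\in P_k$ for small $\varepsilon>0$, which is impossible at an extreme point.

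We conclude that $|F\cap A[W]|\le3|W|$ for every $W$. By Hall's theorem, $F$ can be matched into three copies of $V$, with each arc matched to a copy of one of its ends. $\square$

**Proposition 6.** *From an acyclic extreme point $x$ of $P_k$, we can find in polynomial time a feasible flow $\phi$ such that $\Delta(G_\phi)\le k$ and $\phi(A[S])\le(k+4)(|S|-1)/2$ for every odd set $S$.*

*Proof.* Take the assignment of Proposition 5. Split the arcs assigned to $v$ into $R^-(v)\subseteq A^-(v)$ and $R^+(v)\subseteq A^+(v)$, and make each nonempty one a group. If one of them has three arcs, also make a group of two of its arcs with the smallest fractional parts. This is a grouping.

Let $\phi$ be given by Proposition 2(a). It satisfies (3), so $\Delta(G_\phi)\le k$. Define
$$\gamma(R)=\sum_{a\in R}\max\{\phi_a-x_a,\,0\}.$$

**Claim.** Let $R$ be $R^-(v)$ or $R^+(v)$. Then $\gamma(R)<1$ if $|R|\le2$, and $\gamma(R)<3/2$ if $|R|=3$.

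*Proof of the Claim.* Let $Q$ be the set of arcs of $R$ that are rounded up. If $Q$ is empty or is a group, then $\gamma(R)=\phi(Q)-x(Q)<1$.

Otherwise $|R|=3$. Write its fractional parts as $f_1\le f_2\le f_3$, where the first two arcs form a group. Then $Q$ consists of the third arc and one other. Since $\phi(R)-x(R)<1$, we have $f_1+f_2+f_3>1$. As $f_1+f_3\ge f_2$, this implies $f_1+f_3>1/2$. Hence $\gamma(R)\le2-f_1-f_3<3/2$. $\square$

In particular, $\gamma(R^-(v))+\gamma(R^+(v))<2$ for every node $v$.

Let $S$ be odd with $|S|\ge3$. Every arc of $F\cap A[S]$ is assigned to a node of $S$, and arcs outside $F$ do not change. In a topological order of $x$, no arc of $F\cap A[S]$ enters the first node of $S$ or leaves its last node. Each of these two nodes therefore contributes less than $3/2$. So
$$\phi(A[S])<x(A[S])+2(|S|-2)+3\le k\,\frac{|S|-1}2+2|S|-1.$$
By integrality, $\phi(A[S])\le k(|S|-1)/2+2(|S|-1)$, as required. $\square$

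Applying Proposition 1 and the Goldberg–Seymour theorem as before, we obtain the second bound.

**Corollary 2.** *For every network $\mathcal N$, a feasible flow $\phi$ with*
$$\chi'(G_\phi)\le\lambda(\mathcal N)+4\le\chi'_\Phi(\mathcal N)+4$$
*can be found in polynomial time. A coloring with at most $\lambda(\mathcal N)+4$ colors can be found in time polynomial in the size of $G_\phi$.*

## 4. Hardness and gap instances

This section shows that some additive loss is unavoidable.

### 4.1. Approximation within one color

Consider formulas whose variables take values in $\{1,2,3,4\}$ and whose clauses are disjunctions of three literals of the form $u\ne i$. Repeated literals are allowed. It is NP-hard to distinguish between the following cases:

(i) some assignment makes at most one literal false in each clause;

(ii) every assignment makes all three literals false in some clause.

This is Theorem 1.2 of Brandts et al. [2021] for $(1,2,3)$-SetSAT with set size 3 and domain size 4.

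From a formula $\Psi$, we build a network $\mathcal N_\Psi$. Demands that are not specified are zero.

*Clauses.* Index the three literals of a clause by $j$ modulo 3. For each $j$, create:

- a *segment*, which is a directed path $p^j_0,p^j_1,\dots,p^j_7$ with arcs of capacity 33 and $b(p^j_0)=64$;
- a sink $q^j$ with $b(q^j)=-64$;
- arcs $(p^j_7,q^j)$ and $(p^{j+1}_0,q^j)$ of capacity 32.

Ignoring directions, these 27 nodes and 27 arcs form a cycle, the *ring* of the clause.

*Variables.* For a variable $u$, create nodes $s_u$ and $t_u$ with demands $1$ and $-1$. For each value $i$, form a directed *route* from $s_u$ to $t_u$ through the segments of all occurrences of $u\ne i$, in any order. Consecutive pieces are joined by a *link*, which is a path of two unit-capacity arcs through a new node. If the literal does not occur, the route is a single link.

The network has no directed cycle: the routes are internally disjoint paths, and every other arc ends at a sink with no outgoing arcs.

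**Proposition 7.** *When the number of sinks is unrestricted, it is NP-hard to distinguish $\chi'_\Phi(\mathcal N)\le67$ from $\chi'_\Phi(\mathcal N)\ge69$. This holds even for networks without directed cycles in which $c\le33$ and $|b|\le64$.*

*Proof.* In any fractional flow of $\mathcal N_\Psi$, both arcs entering each $q^j$ are saturated. By conservation, all links of route $(u,i)$ carry a common amount $y_{ui}\ge0$, and all its segment arcs carry $32+y_{ui}$. The only other condition is $\sum_iy_{ui}=1$ for each $u$.

Feasible flows thus correspond to assignments, where $u=i$ when $y_{ui}=1$. Their degrees are at most 66. A clause with $f$ false literals has $27\cdot32+7f=864+7f$ edges in its ring, and a matching in a ring has at most 13 edges.

In case (ii), every feasible flow has a ring with $885>68\cdot13$ edges. Hence $\chi'_\Phi(\mathcal N_\Psi)\ge69$.

In case (i), take the flow of the promised assignment. Each ring has at most $871=67\cdot13$ edges. A proper odd subset $S$ of a ring induces a bipartite multigraph, which has at most $66(|S|-1)/2$ edges. By the Goldberg–Seymour theorem, each ring is 67-edge colorable. Each remaining edge belongs to a link and is adjacent to at most $65+1$ other edges, so the coloring extends greedily. $\square$

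**Corollary 3.** *Unless P = NP, no polynomial-time algorithm finds, for networks with any number of sinks, a feasible flow $\phi$ with $\chi'(G_\phi)\le\chi'_\Phi(\mathcal N)+1$.*

*Proof.* In case (i), such a flow is 68-edge colorable, so its assignment satisfies $\Psi$. In case (ii), no assignment does. $\square$

### 4.2. Gap of the relaxation

**Proposition 8.** *There is a single-sink network with $\chi'_\Phi\ge\lambda+1$, and a network with several sinks with $\chi'_\Phi\ge\lambda+2$.*

*Proof.* For the first network, take the directed paths $s,p,q,t$ and $s,v_1,\dots,v_5,t$ with infinite capacities, and add the arc $(p,t)$ with capacity 1. Let $b(s)=11$, $b(p)=b(q)=1$ and $b(t)=-13$.

A flow is determined by $\alpha=x_{sp}$ and $\beta=x_{pt}\le1$. The triangle $\{p,q,t\}$ carries $2\alpha+3-\beta$ units, and the whole network carries $69-3\alpha-\beta$. With 13 colors, these amounts must be at most 13 and 52, respectively. This forces $16/3\le\alpha\le11/2$, which has no integer solution. So $\chi'_\Phi\ge14$.

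On the other hand, $\alpha=11/2$ and $\beta=1$ satisfy these two inequalities and (3) for $k=13$. Let $S\ne V$ be odd.

- If $S$ misses a node of the triangle, it induces a bipartite graph, and (4) follows from the degree bound.
- Otherwise, $A[S]$ consists of the triangle and at most $|S|-3$ arcs of value $11/2$, so (4) holds again.

Hence $\lambda\le13$.

For the second network, take $\mathcal N_\Psi$, where $\Psi$ has one variable $u$ and the four clauses $(u\ne i\vee u\ne i\vee u\ne i)$, $i=1,\dots,4$. Case (ii) holds, so $\chi'_\Phi\ge69$.

Let $x$ be the fractional flow with $y_{ui}=1/4$ for every $i$. It satisfies (3) for $k=67$. The multigraph with multiplicities $4x$ has maximum degree 258, and each of its rings has $3477\le268\cdot13$ edges. The argument for case (i) colors it with $268=4\cdot67$ colors. Therefore $x$ satisfies (4), and $\lambda\le67$. $\square$

## 5. Concluding remarks

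Adding odd-set inequalities to the linear program for the MMFDP determines $\chi'_\Phi$ up to an additive constant on every capacitated network. The largest possible value of $\chi'_\Phi-\lambda$ is 1 or 2 for single-sink networks, and lies between 2 and 4 in general. We have not determined either value exactly.

The reduction of Section 4 uses an unbounded number of sinks, so it leaves open the complexity of the FCP on capacitated networks with one sink. It is also open whether two extra colors can be guaranteed in polynomial time on every network. By Corollary 3, that would be best possible unless P = NP.
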